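\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bt}{\widetilde{\mathbf B}}
\newcommand{\Ct}{\widetilde{\mathbf C}}
\newcommand{\Uh}{\widehat{\mathbf U}}
\newcommand{\Mh}{\mathbf M^{-1/2}}

\title{A short proof of the variance formulas for a linearized\\
power system with a uniform damping-inertia ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a connected lossless power network, linearized at a synchronous
state with phase differences below $\pi/2$ on the lines and driven by
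Brownian disturbances. For a uniform damping-inertia ratio, Wu, Xi, Cheng,
Lin, van Schuppen and Zhang gave explicit formulas for the asymptotic
variance matrix of the phase differences and the frequencies. We prove their
theorem without solving a Lyapunov or Sylvester equation. The key step is one
line long: when integrated against the free motions of a mode with no larger
eigenvalue, the impulse response of a nonzero mode can be replaced by a single
real exponential. The formulas are then read off from a transfer function at
one real point.
\end{abstract}

\noindent\textbf{Key words.} Power systems, asymptotic variance, uniform
damping-inertia ratio, impulse response

\section{Introduction}\label{sec:intro}

The machines of a power system must rotate at a common frequency, while
random changes in generation and load keep pushing them away from this
synchronous state. In the linearized model with Brownian disturbances, the
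resulting fluctuations are described by the asymptotic variance matrix of the
frequencies at the nodes and the phase differences across the lines.

The $\mathcal H_2$ norms studied in \cite{BG,PBD} summarize such fluctuations
in one number. Wang et al.\ \cite{Wang} considered the whole variance matrix.
They characterized it by a Lyapunov equation, which they solved for a uniform
disturbance-damping ratio. Wu et al.\ \cite[Theorem 4.2]{Wu} solved it for
arbitrary disturbance strengths and a uniform damping-inertia ratio. Their
theorem is the subject of this paper. Its original proof splits the Lyapunov
equation into three coupled block equations, eliminates one block, finds a
second from symmetry relations, and substitutes back.

The scalar factors in the theorem have an earlier history. Correlations
between damped modes under white noise are classical in structural dynamics
\cite{DK}. For power networks, Coletta and Jacquod
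\cite[Propositions 5 and 6]{CJ} obtained two of the three factors by
diagonalizing the system matrix. For this they regularize the zero mode and
exclude critical damping. The shortest earlier argument known to us is that of
Paganini and Mallada \cite[Appendix I]{PM1}, \cite[Appendix A]{PM2}. They show
that the four inner products between the impulse responses of two nonzero
modes and their derivatives satisfy a $2\times2$ Sylvester equation. They then
invoke uniqueness and display the solution, which contains all three factors.
The same argument would apply when one of the two modes is the zero mode. The
displayed solution is easy to check, but it has to be found first, from four
coupled linear equations.

The proof below has no coupled equations. The contributions are:
\begin{enumerate}
\item[(i)] an identity (Lemma~\ref{lem:key}) which, for a uniform
damping-inertia ratio, turns the inner products between two modes, not both
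the zero mode, into values of Laplace transforms at one real point;
\item[(ii)] a derivation from it of the full theorem of \cite{Wu}, with no
elimination, no candidate solution to verify, no computation of characteristic
roots and no regularization. Repeated eigenvalues and critical damping need no
separate treatment.
\end{enumerate}

The formulas themselves are not new. The removal of the mean phase is taken
from \cite{Wang}, and the use of modal impulse responses is as in \cite{PM1}.
Lemma~\ref{lem:key} has two classical relatives. Jameson \cite{Jameson} treats
Sylvester equations by inserting one matrix into the characteristic polynomial
of the other, and we similarly apply the adjoint differential operator of one
mode to the solutions of another. The pole-residue formula for $\mathcal H_2$
inner products \cite{GAB} evaluates one transfer function at all the reflected
poles of the other, whereas here a single real point suffices. We are not
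aware of an earlier use of this one-point identity.

Section~\ref{sec:prelim} collects textbook facts and Section~\ref{sec:problem}
describes the model. The results are stated in Section~\ref{sec:main} and
proved in Section~\ref{sec:proofs}, without using any result of the research
papers above. Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\mathbf I_n$ for the identity matrix and $\mathbf 1_n$ for the
all-ones vector. For real functions on $[0,\infty)$, the inner product and the
Laplace transform are
\[
\ip{f}{g}=\int_0^\infty f(t)g(t)\,\dd t,\qquad
\mathcal L f(z)=\int_0^\infty e^{-zt}f(t)\,\dd t,
\]
whenever the integrals converge absolutely.

\subsection{Graphs}
Let $\mathcal G$ be a connected graph with $n$ nodes, $m$ lines and line
weights $w_{i,j}>0$. Orient the lines arbitrarily. The incidence matrix
$\Ct\in\mathbb R^{n\times m}$ has one column per line, with $1$ at its first
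node, $-1$ at its second node and $0$ elsewhere. The Laplacian matrix is
$\mathbf L=\Ct\diag(w_{i,j})\Ct^\top$. It is positive semi-definite, and by
connectedness $\ker\mathbf L=\ker\Ct^\top=\mathbb R\mathbf 1_n$.

\subsection{The Asymptotic Variance}\label{sec:variance}
We use the following standard result; see
\cite[Theorems 1.52 and 1.53, Lemma 1.5]{KS} and \cite[Section 5.6]{KaSh}.
Let $\dd\mathbf x=\mathbf A\mathbf x\,\dd t+\mathbf B\,\dd\mathbf v$, where
$\mathbf v$ is a standard Brownian motion and $\mathbf A$ is Hurwitz, that is,
all its eigenvalues have negative real part. Then the law of $\mathbf x(t)$
converges to the invariant distribution, which is Gaussian with mean zero and
variance
\begin{equation}\label{eq:gramian}
\mathbf Q_x=\int_0^\infty (e^{\mathbf At}\mathbf B)(e^{\mathbf At}\mathbf B)^\top\dd t .
\end{equation}
This matrix is also the unique solution of the Lyapunov equation
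$\mathbf A\mathbf Q_x+\mathbf Q_x\mathbf A^\top+\mathbf B\mathbf B^\top=\mathbf 0$,
which is how it is specified in \cite{Wu}. We compute only with
\eqref{eq:gramian}.

\section{Problem Formulation}\label{sec:problem}

A lossless power network on $\mathcal G$ is modelled by the swing equations
\[
\dot\delta_i=\omega_i,\qquad
m_i\dot\omega_i=P_i-d_i\omega_i-\sum_{j=1}^nK_{i,j}\sin(\delta_i-\delta_j).
\]
Node $i$ has phase $\delta_i$, frequency deviation $\omega_i$, inertia
$m_i>0$, damping $d_i>0$ and power injection $P_i$. The capacity
$K_{i,j}=K_{j,i}$ is positive on the lines and zero otherwise.

\begin{assumption}\label{ass:network}
The graph is connected, and there is a synchronous state
$(\bm\delta^*,\mathbf 0)$ with $|\delta_i^*-\delta_j^*|<\pi/2$ on every line
$(i,j)$.
\end{assumption}

The line weights $w_{i,j}=K_{i,j}\cos(\delta_i^*-\delta_j^*)$ are then
positive. Linearizing at this state and adding a disturbance of strength
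$b_i\ge0$ at node $i$ gives
\begin{equation}\label{eq:system}
\dd\bm\delta=\bm\omega\,\dd t,\qquad
\mathbf M\,\dd\bm\omega=-(\mathbf L\bm\delta+\mathbf D\bm\omega)\,\dd t+\Bt\,\dd\mathbf v,\qquad
\mathbf y=\begin{bmatrix}\Ct^\top\bm\delta\\ \bm\omega\end{bmatrix}.
\end{equation}
Here $\mathbf M=\diag(m_i)$, $\mathbf D=\diag(d_i)$, $\Bt=\diag(b_i)$, and
$\mathbf v$ is a standard Brownian motion in $\mathbb R^n$.

\begin{problem}
Express the asymptotic variance of the output of \eqref{eq:system},
\[
\mathbf Q_y=\begin{bmatrix}\mathbf Q_\delta&\mathbf Q_{\delta\omega}^\top\\
\mathbf Q_{\delta\omega}&\mathbf Q_\omega\end{bmatrix},\qquad
\mathbf Q_\delta\in\mathbb R^{m\times m},\quad \mathbf Q_\omega\in\mathbb R^{n\times n},
\]
in terms of the system parameters.
\end{problem}

The matrix $\Mh\mathbf L\Mh$ is positive semi-definite with kernel
$\mathbb R\mathbf M^{1/2}\mathbf 1_n$. Fix any orthogonal matrix
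$\mathbf U=[\mathbf u_1\ \cdots\ \mathbf u_n]$ such that
\[
\mathbf U^\top\Mh\mathbf L\Mh\mathbf U=\bm\Lambda=\diag(\lambda_i),\qquad
0=\lambda_1<\lambda_2\le\dots\le\lambda_n .
\]
Then $\mathbf u_1$ is a multiple of $\mathbf M^{1/2}\mathbf 1_n$.\footnote{In
\cite[Lemma 3.5]{Wu} the eigenvalues are listed as distinct, and $\mathbf u_1$
is given as $\mathbf 1_n/\sqrt n$, which is its value for equal inertias.
Neither restriction is needed.}
Put $\Uh=[\mathbf u_2\ \cdots\ \mathbf u_n]$,
$\mathbf E=[\mathbf 0\ \ \mathbf I_{n-1}]\in\mathbb R^{(n-1)\times n}$,
$\bm\Gamma=\mathbf U^\top\mathbf M^{-1}\mathbf D\mathbf U$, and
\[
\mathbf A_2=\begin{bmatrix}\mathbf 0&\mathbf E\\-\bm\Lambda\mathbf E^\top&-\bm\Gamma\end{bmatrix},\quad
\mathbf B_2=\begin{bmatrix}\mathbf 0\\ \mathbf U^\top\Mh\Bt\end{bmatrix},\quad
\mathbf C_2=\begin{bmatrix}\Ct^\top\Mh\Uh&\mathbf 0\\ \mathbf 0&\Mh\mathbf U\end{bmatrix}.
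\]
The following reduction is quoted in \cite{Wu} from \cite{Wang}. We include a
proof in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:reduction}
Consider \eqref{eq:system} under Assumption~\ref{ass:network}. The reduced
state $\mathbf x=(\Uh^\top\mathbf M^{1/2}\bm\delta,\
\mathbf U^\top\mathbf M^{1/2}\bm\omega)\in\mathbb R^{2n-1}$ satisfies
\[
\dd\mathbf x=\mathbf A_2\mathbf x\,\dd t+\mathbf B_2\,\dd\mathbf v,\qquad
\mathbf y=\mathbf C_2\mathbf x,
\]
and $\mathbf A_2$ is Hurwitz.
\end{lemma}

From now on $\mathbf Q_x$ denotes the variance of the invariant distribution
of this reduced state.

\section{Main results}\label{sec:main}

\begin{assumption}\label{ass:uniform}
There is an $\alpha>0$ such that $d_i/m_i=\alpha$ at every node.
\end{assumption}

\begin{theorem}[Wu et al.\ {\cite[Theorem 4.2]{Wu}}]\label{thm:main}
Consider \eqref{eq:system} under Assumption~\ref{ass:network}, and write
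\[
\mathbf Q_x=\begin{bmatrix}\mathbf G&\mathbf S\\ \mathbf S^\top&\mathbf R\end{bmatrix}
\]
with $\mathbf G=(g_{i,j})\in\mathbb R^{(n-1)\times(n-1)}$,
$\mathbf S=(s_{i,j})\in\mathbb R^{(n-1)\times n}$ and
$\mathbf R=(r_{i,j})\in\mathbb R^{n\times n}$. Then
\begin{equation}\label{eq:output}
\begin{aligned}
\mathbf Q_\delta&=\Ct^\top\Mh\Uh\mathbf G\Uh^\top\Mh\Ct,\\
\mathbf Q_\omega&=\Mh\mathbf U\mathbf R\mathbf U^\top\Mh,\\
\mathbf Q_{\delta\omega}&=\Mh\mathbf U\mathbf S^\top\Uh^\top\Mh\Ct .
\end{aligned}
\end{equation}
Suppose that Assumption~\ref{ass:uniform} also holds, and put
\[
\sigma_{i,j}=\mathbf u_i^\top\Mh\Bt^2\Mh\mathbf u_j,\qquad
\chi_{i,j}=(\lambda_i-\lambda_j)^2+2\alpha^2(\lambda_i+\lambda_j).
\]
Then, for $i,j=2,\dots,n$,
\begin{equation}\label{eq:SG}
s_{i-1,1}=\frac{\sigma_{i,1}}{2\alpha^2+\lambda_i},\qquad
s_{i-1,j}=\frac{\lambda_i-\lambda_j}{\chi_{i,j}}\,\sigma_{i,j},\qquad
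g_{i-1,j-1}=\frac{2\alpha}{\chi_{i,j}}\,\sigma_{i,j},
\end{equation}
and, for $i,j=1,\dots,n$ with $(i,j)\ne(1,1)$,
\begin{equation}\label{eq:R}
r_{1,1}=\frac{\sigma_{1,1}}{2\alpha},\qquad
r_{i,j}=\frac{\alpha(\lambda_i+\lambda_j)}{\chi_{i,j}}\,\sigma_{i,j}.
\end{equation}
\end{theorem}

To state the identity behind our proof, call a real solution on $[0,\infty)$
of
\begin{equation}\label{eq:mode}
f''+\alpha f'+\lambda_i f=0
\end{equation}
a \emph{free motion of mode $i$}. The \emph{impulse response} $h_i$ is the
free motion with $h_i(0)=0$ and $h_i'(0)=1$. Derivatives and forward time
shifts of free motions are free motions. For $i\ge2$ they decay exponentially,
because $\alpha,\lambda_i>0$. For $i=1$ they have the form
$c_1+c_2e^{-\alpha t}$ and are bounded.

\begin{lemma}\label{lem:key}
Let $\alpha>0$, $0\le\lambda_i\le\lambda_j$ and $\lambda_j>0$. Then every free
motion $f$ of mode $i$ satisfies
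\[
\ip{f}{h_j}=\frac1{2\alpha}\,\mathcal Lf(z),\qquad\text{where}\quad
z=\frac{\lambda_j-\lambda_i}{2\alpha}.
\]
\end{lemma}

Thus $h_j$ acts on mode $i$ exactly as the exponential $e^{-zt}/(2\alpha)$
does. The reason is that, with $p_i(\zeta)=\zeta^2+\alpha\zeta+\lambda_i$, the
difference $p_j(-\zeta)-p_i(\zeta)=2\alpha(z-\zeta)$ has degree one. The lemma
also accounts for the denominator in the theorem: as we shall see,
$\chi_{i,j}=4\alpha^2p_i(z)$.

\section{The Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
In the coordinates $\bm\theta=\mathbf U^\top\mathbf M^{1/2}\bm\delta$ and
$\bm\psi=\mathbf U^\top\mathbf M^{1/2}\bm\omega$, the system reads
\[
\dd\bm\theta=\bm\psi\,\dd t,\qquad
\dd\bm\psi=-(\bm\Lambda\bm\theta+\bm\Gamma\bm\psi)\,\dd t+\mathbf U^\top\Mh\Bt\,\dd\mathbf v .
\]
The coordinate $\theta_1$ enters neither the drift nor the output, since
$\lambda_1=0$ and $\Ct^\top\Mh\mathbf u_1=\mathbf 0$. Deleting it gives the
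stated equations.

The positive definite matrix
$\mathbf H=\diag(\lambda_2,\dots,\lambda_n,1,\dots,1)$ satisfies
$\mathbf H\mathbf A_2+\mathbf A_2^\top\mathbf H=\diag(\mathbf 0,-2\bm\Gamma)$.
Hence a complex eigenvector $\mathbf w=(\mathbf a,\mathbf c)$ of $\mathbf A_2$
with eigenvalue $\mu$ satisfies
$(\operatorname{Re}\mu)\,\mathbf w^*\mathbf H\mathbf w=-\mathbf c^*\bm\Gamma\mathbf c$.
Here $\mathbf c\ne\mathbf 0$, since otherwise
$\bm\Lambda\mathbf E^\top\mathbf a=\mathbf 0$ and so $\mathbf w=\mathbf 0$.
As $\bm\Gamma$ is positive definite, $\operatorname{Re}\mu<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\varphi(t)=\int_0^\infty e^{-z\tau}f(t+\tau)\,\dd\tau$. Either $z>0$ and
$f$ and its derivatives are bounded, or $z=0$, $\lambda_i=\lambda_j>0$ and
they decay exponentially. So the integral converges and may be differentiated
under the integral sign. Hence $\varphi$ is a free motion of mode $i$, and
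integration by parts gives $z\varphi-\varphi'=f$. Now
\[
\mathcal Lf(z)=\varphi(0)
=\ip{\varphi''-\alpha\varphi'+\lambda_j\varphi}{h_j}
=2\alpha\ip{z\varphi-\varphi'}{h_j}
=2\alpha\ip{f}{h_j}.
\]
The second equality is Green's formula: the integrand is the derivative of
$\varphi'h_j-\varphi h_j'-\alpha\varphi h_j$, which equals $-\varphi(0)$ at
$t=0$ and vanishes at infinity. The third substitutes
$\varphi''=-\alpha\varphi'-\lambda_i\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction} and Section~\ref{sec:variance},
$\mathbf Q_y=\mathbf C_2\mathbf Q_x\mathbf C_2^\top$. The blocks of this
product are \eqref{eq:output}.

Under Assumption~\ref{ass:uniform} we have $\bm\Gamma=\alpha\mathbf I_n$, so
$\dot{\mathbf x}=\mathbf A_2\mathbf x$ decouples into the modes
\eqref{eq:mode}. With $\bm\beta_i=\mathbf u_i^\top\Mh\Bt$, the rows of
$e^{\mathbf A_2t}\mathbf B_2$ are therefore
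$h_2\bm\beta_2,\dots,h_n\bm\beta_n$, followed by
$h_1'\bm\beta_1,\dots,h_n'\bm\beta_n$. Since
$\bm\beta_i\bm\beta_j^\top=\sigma_{i,j}$, formula \eqref{eq:gramian} gives
\begin{equation}\label{eq:entries}
g_{i-1,j-1}=\sigma_{i,j}\ip{h_i}{h_j},\qquad
s_{i-1,j}=\sigma_{i,j}\ip{h_i}{h_j'},\qquad
r_{i,j}=\sigma_{i,j}\ip{h_i'}{h_j'} .
\end{equation}
As $h_1'=e^{-\alpha t}$, we get $r_{1,1}=\sigma_{1,1}/(2\alpha)$.

For the other entries let $i\le j$ and $j\ge2$, and take $z$ from
Lemma~\ref{lem:key}. Then
\[
\alpha z+\lambda_i=\frac{\lambda_i+\lambda_j}2,\qquad\text{so}\qquad
p_i(z)=z^2+\frac{\lambda_i+\lambda_j}2=\frac{\chi_{i,j}}{4\alpha^2}>0 .
\]
By \eqref{eq:mode} and the initial values of $h_i$, the Laplace transforms of
$h_i$, $h_i'$, $h_i''$ at $z$ are $1/p_i(z)$, $z/p_i(z)$ and
$-(\alpha z+\lambda_i)/p_i(z)$. Lemma~\ref{lem:key}, applied to these three
free motions, yields
\begin{equation}\label{eq:three}
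\ip{h_i}{h_j}=\frac{2\alpha}{\chi_{i,j}},\qquad
\ip{h_i'}{h_j}=\frac{\lambda_j-\lambda_i}{\chi_{i,j}},\qquad
\ip{h_i''}{h_j}=-\frac{\alpha(\lambda_i+\lambda_j)}{\chi_{i,j}} .
\end{equation}
Because $h_j$ vanishes at $0$ and at infinity,
$\ip{f}{h_j'}=-\ip{f'}{h_j}$ for every free motion $f$. Thus
\begin{equation}\label{eq:two}
\ip{h_i}{h_j'}=\frac{\lambda_i-\lambda_j}{\chi_{i,j}},\qquad
\ip{h_i'}{h_j'}=\frac{\alpha(\lambda_i+\lambda_j)}{\chi_{i,j}} .
\end{equation}
The formulas for $\ip{h_i}{h_j}$ and $\ip{h_i'}{h_j'}$ are symmetric in $i$
and $j$, and exchanging $i$ and $j$ in the first formula of \eqref{eq:two}
gives the second of \eqref{eq:three}. So the formulas for the three inner
products in \eqref{eq:entries} hold for every $(i,j)\ne(1,1)$. Inserting them,
and noting that $\chi_{i,1}=\lambda_i(2\alpha^2+\lambda_i)$, we obtain
\eqref{eq:SG} and \eqref{eq:R}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

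Under Assumptions~\ref{ass:network} and \ref{ass:uniform}, the variance
formulas of \cite{Wu} follow from one application of Green's formula. Apart
from the elementary entry $r_{1,1}$, the covariances of modes $i\le j$ all
come from the transfer function $1/p_i$ at the point
$(\lambda_j-\lambda_i)/(2\alpha)$.

The argument relies on the decoupling of the modes. It does not address
arbitrary damping and inertia, the case left open in \cite{Wu}.

\end{document}
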